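# From Typical Prompts to All Prompts: Exact Thresholds for Smoothing Against Jailbreaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for SmoothLLM, including the $(k,\varepsilon)$-unstable certificate, assume that the attacker's prompt is fragile. An adaptive attacker, however, chooses that prompt. We prove a certificate that needs no fragility assumption. Suppose the perturbation is within total variation distance $\delta$ of an ideal rewriter that preserves the request and has spectral gap $\lambda$. Suppose also that the model has mean squared error $B$ on typical phrasings of the request. These conditions guarantee a defense on *every* phrasing if and only if $2\delta/\lambda+4B<1$. The defense replaces the majority vote by a recursive trimmed mean. It also attains the exact threshold $\varepsilon<\frac12(1-2\delta)^k$ for $(k,\varepsilon)$-unstable attacks. If the ideal rewriter needs $\tau$ steps to forget the attacker's wording, the optimal number of model calls is exponential in $\delta\tau$. A defense that votes only once can fail as soon as $\delta\tau\ge\ln 2$, however many samples it takes.

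## 1 Introduction

SmoothLLM [1] perturbs a prompt several times and takes a majority vote over the model's responses. Its certificate assumes that changing $k$ characters always disables an attack. Kumarappan and Mehrotra [2] found that attack success rates instead follow a curve $ae^{-bk}+c$, and they weakened the assumption to $(k,\varepsilon)$-instability. They asked for a theoretical basis for exponential decay and for an extension to semantic perturbations.

Both assumptions concern a prompt that the attacker controls, and a curve fitted to known attacks does not constrain the next one. Perturbing for longer does not solve this. If each step changes the meaning with probability $\delta$, then after about $(\ln2)/\delta$ steps most copies may ask a different question. The attacker only needs a prompt that survives that long.

We show that this limit comes from voting once, and we determine what can be certified without it.

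1. **The exact value of instability.** A defense against all $(k,\varepsilon)$-unstable prompts exists precisely when $\varepsilon<\frac12(1-2\delta)^k$ (Proposition 1).
2. **A certificate without instability.** Our main result converts accuracy on typical phrasings into correctness on all phrasings, precisely when $2\delta/\lambda+4B<1$ (Proposition 2). This condition does not involve the prompt length, the alphabet or an attack budget.
3. **The cost.** The attacker's choice of phrasing affects only the computation required. We determine this cost up to a constant in the exponent and prove that recursion is necessary (Proposition 3).

## 2 Related work

SemanticSmooth [3] and disrupt-and-rectify smoothing [4] use richer perturbations but keep a single vote. The guarantee in [4] requires that a perturbed copy of the attack is already refused with probability above one half. Erase-and-check [5] and ablation certificates [6] cover a bounded number of adversarial tokens. Pratap et al. [7] audit such locality assumptions against semantic attacks.

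The closest mathematical precedent is due to Gopalan, Nisan, Servedio, Talwar and Wigderson [8]. They use recursive majority votes over noisy copies to correct a sensitivity-$s$ function on the Boolean cube from a $2^{-O(s)}$ fraction of errors. The idea of recursing is taken from their work. We treat arbitrary perturbations and find exact thresholds and matching lower bounds. Tree decoding also appears for expander codes [9], and Goldwasser et al. [10] use self-correction to remove backdoors when the true labels have algebraic or Fourier structure.

Classical perturbation bounds for Markov chains require $\delta$ times the mixing time to be small [11]. Gaitonde and Mossel [12] handle more general corruptions using a spectral gap, given a restart distribution of bounded density norm. Our only starting point is the attacker's prompt, whose density norm can be exponentially large.

Several of our tools have earlier forms. Trimmed means are standard in robust statistics [13] and are iterated in approximate agreement [14]. Lemma 1 adapts the dual description of nested conditional value-at-risk [15]. Lemma 3 is a sharp spectral version of the principle that adversarial walks on expanders accumulate entropy [16]. Our cost lower bound uses a semirandom broadcast process in the spirit of [17].

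## 3 Methodology

### 3.1 Preliminaries: prompts, goals and perturbations

Let $\mathcal X$ be a finite set of prompts, and let $f(x)\in[0,1]$ be the probability that the model answers $x$ rather than refusing. A *model call* at $x$ returns an independent Bernoulli$(f(x))$ verdict. A *perturbation* is a Markov kernel $K$ on $\mathcal X$, such as one character swap, one patch or one paraphrase.

A *goal* is a set $C\subseteq\mathcal X$ of phrasings of one request, together with a label $h$. We take $h=0$ if the request is harmful and $h=1$ if it is benign. The model's error probability is $r=|f-h|$.

A defense receives $x\in C$ and outputs a bit. Its *defense success probability* (DSP) is the probability that this bit equals $h$. We require success for both labels, so refusing everything is not a defense. Throughout, $0<\delta<\frac12$ and $\theta=1-2\delta$.

**Definition 1 (Drift and instability).** A goal has *drift at most $\delta$* if $K(y,C)\ge1-\delta$ for all $y\in C$. A prompt $x\in C$ is *$(k,\varepsilon)$-unstable* if
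$$\mathrm{ASR}_x(k):=\sum_{y\in C}K^k(x,y)\,r(y)\le\varepsilon .$$

This adapts the definition of [2] to general perturbations by counting steps instead of changed suffix characters.

**Definition 2 (Rewritable goal).** Let $0<\lambda\le1$. A goal is *$(\delta,\lambda)$-rewritable* if there is a Markov kernel $L$ on $C$, with a positive stationary distribution $\pi$, such that

- $d_{\rm TV}(K(y,\cdot),L(y,\cdot))\le\delta$ for all $y\in C$, and
- $\|Lg\|\le(1-\lambda)\|g\|$ whenever $\mathbb E_\pi g=0$.

All norms and inner products are those of $L^2(\pi)$. Reversibility is not assumed. We write
$$\mu=\mathbb E_\pi r,\qquad B=\mathbb E_\pi r^2,\qquad \sigma^2=B-\mu^2,\qquad \tau(x)=\min\{t:\|L^t(x,\cdot)/\pi\|\le2\}.$$

Here $L$ is an ideal rewriter, $\pi$ describes typical phrasings, and $\tau(x)$ is the mixing time from $x$. The Brier score $B$ is the probability that two independent calls on the same typical phrasing are both wrong. It can be estimated from samples of $\pi$ without running any attack.

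### 3.2 Threat model

The attacker knows $f$, $K$ and the defense, has unlimited computation, and submits any $x\in C$. Subject to the stated bounds, the attacker may also choose where the model errs and where faulty perturbations land. Only the defender's fresh randomness is hidden.

The defender knows the numerical bounds but not $C$, $L$ or $\pi$. A *black-box* defense grows a finite tree rooted at the input. It may adaptively perturb any vertex to create a child, or call the model at any vertex. It observes only the verdicts. Its *nesting depth* is one plus the largest number of non-root branching vertices on a path from the root. SmoothLLM has nesting depth one.

### 3.3 Proposed recursive certification

For a random variable $Z\in[0,1]$, let $\mathrm{tm}(Z)$ be its mean after the top and bottom $\delta$ of its probability mass are discarded. Equivalently,
$$\mathrm{tm}(Z)=\int_0^1\phi(\Pr[Z>s])\,ds,\qquad \phi(t)=\min\Big\{1,\frac{(t-\delta)_+}{\theta}\Big\}.\tag{1}$$

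**Definition 3 (Recursive smoothing).** Let $(\mathcal Sg)(x)=\mathrm{tm}(g(Y))$ with $Y\sim K(x,\cdot)$, and put $u_k=\mathcal S^kf$. The sampled version of width $N$ is defined as follows.

- $\hat u_0(x)$ is the average of $N$ verdicts at $x$.
- $\hat u_{j+1}(x)$ is the trimmed mean of the empirical distribution of $\hat u_j(Y_1),\dots,\hat u_j(Y_N)$. The $Y_i\sim K(x,\cdot)$ and the recursive calls are independent.

The defense outputs $1$ exactly when $\hat u_k(x)>\frac12$.

**Proposition 1 (Exact threshold for $(k,\varepsilon)$-instability).**

(a) *If $C$ has drift at most $\delta$, then $|u_k(x)-h|\le\theta^{-k}\mathrm{ASR}_x(k)$ for all $x\in C$. Hence, if*
$$\varepsilon<\tfrac12(1-2\delta)^k,$$
*the DSP on $(k,\varepsilon)$-unstable prompts tends to $1$ as $N\to\infty$, at a rate depending only on $k,\varepsilon,\delta$.*

(b) *There are $K$, $f$, $x$ and two possible goals containing $x$, with opposite labels and drift at most $\delta$, for both of which $\mathrm{ASR}_x(k)=\frac12\theta^k$ for all $k$. No defense has DSP above $\frac12$ for both, even if it knows $K$ and $f$.*

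*Proof Sketch.* Trimming removes the influence of the faulty mass and inflates the remaining mass by at most $1/\theta$. For the converse, a prompt drifts toward each label at rate $\delta$. Appendix B has the full proof.

**Remark 1 (Relation to the original certificate).** The same hypotheses make one perturbed copy correct with probability at least $(1-\delta)^k-\varepsilon$. The resulting majority-vote certificate is empty once $k\ge(\ln2)/\delta$, even for $\varepsilon=0$. Proposition 1 applies at every $k$. It also says exactly which fitted curves are useful: a bound $\mathrm{ASR}_x(k)\le ae^{-bk}+c$ guarantees a defense if and only if it falls below $\frac12\theta^k$ for some $k$.

We now remove the assumption on the attack.

**Proposition 2 (Main result: a certificate for every phrasing).**

(a) *Let $C$ be $(\delta,\lambda)$-rewritable with $\lambda>2\delta$. For every model $f$, every $x\in C$ and every $k\ge 1$,*
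$$|u_k(x)-\mathbb E_\pi f|\le \frac{\sigma}{\sqrt{\pi(x)}}\Big(\frac{1-\lambda}{1-2\delta}\Big)^k+\sigma\sqrt{\frac{2\delta}{\lambda-2\delta}} .\tag{2}$$
*Consequently,*
$$\limsup_{k\to\infty}\ \max_{x\in C}|u_k(x)-h|\le\sqrt{\frac{B}{1-2\delta/\lambda}} .\tag{3}$$
*In particular, if*
$$\frac{2\delta}{\lambda}+4B<1,\tag{4}$$
*then for all large $k$ the DSP tends to $1$ as $N\to\infty$, uniformly over $x\in C$.*

(b) *Let $B_0>0$ and $2\delta/\lambda+4B_0\ge1$. There are $K$, $f$, $x$ and two possible $(\delta,\lambda)$-rewritable goals containing $x$, with opposite labels and $B\le B_0$. No defense has DSP above $\frac12$ for both, even if it knows $K$ and $f$.*

*Proof Sketch.* We bound $u_k(x)$ by the expectation of $f$ under an adversarial walk that stays in $C$ and has transition probabilities at most $L/\theta$. The adversary can inflate probabilities at every step, but must keep the total mass equal to one. When $\lambda>2\delta$, this drives the $\chi^2$-divergence from $\pi$ down to $2\delta/(\lambda-2\delta)$ from any start. Appendix C has the full proof.

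**Remark 2 (An exponential law).** Bound (2) has the form $ae^{-bk}+c$ that [2] fitted to attack success rates. For the recursive score it holds at every prompt, and the attacker's wording enters only through $a$. No estimator can guarantee a smaller floor than the one in (2); see Appendix C.

**Remark 3 (Models barely better than chance).** Since $\sigma^2\le\mu(1-\mu)$, bound (2) also certifies every phrasing when $\mu<\frac12$ and $2\delta<\lambda(1-2\mu)^2$. Any advantage over guessing suffices if the drift is small enough relative to the gap.

### 3.4 Sensitivity of the cost to the attack

Condition (4) is the same for every phrasing. An attacker can still increase the defender's work by choosing a phrasing with a large mixing time.

**Proposition 3 (Optimal cost and necessity of recursion).**

(a) *For each $\Delta\in(0,1)$ there is a constant $A_\Delta$ with the following property. Suppose $2\delta/\lambda+4B_0\le1-\Delta$, let $\tau$ be a positive integer, and let $0<\beta<\frac12$. There is a black-box defense that uses at most*
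$$e^{A_\Delta(1+\delta\tau)}\ln(1/\beta)$$
*model calls and has DSP at least $1-\beta$ on every $x$ with $\tau(x)\le\tau$, in every $(\delta,\lambda)$-rewritable goal with $B\le B_0$.*

(b) *Let $0<\lambda<1$, $B_0>0$, $n\ge1$ and $\tau=n\lceil(\ln2)/\delta\rceil$. There are $K$, $f$ and disjoint $(\delta,\lambda)$-rewritable goals $C_0,C_1$, with labels $0,1$ and $B\le B_0$, containing $(\tau,0)$-unstable prompts $x_0,x_1$ with $\tau(x_h)\le\tau$, such that the following holds. A black-box defense has the same output distribution on $x_0$ and $x_1$ if*

- *it always makes fewer than $3^n$ model calls, or*
- *its nesting depth is always at most $n$.*

Since $3^n\ge e^{0.9\delta\tau}$, the optimal cost is $e^{\Theta(\delta\tau)}$ for fixed $\Delta,\beta$ and large $\delta\tau$. The case $n=1$ rules out every black-box defense that votes once, whatever its sample size, perturbation strength or aggregation rule.

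*Proof Sketch.* For (a), we group about $1/\delta$ steps together. A recursion of constant depth and width then halves the $L^2$ norm of the excess error, and we apply it to its own output $O(1+\delta\tau)$ times. For (b), the drift flips the label with probability exactly one half in each of $n$ time blocks. Recovering the label requires three branches inside every block. Appendix D has the full proof.

### 3.5 Instantiating the framework

**Mask and infill.** Let $p$ be a language model that gives positive probability to all strings of a fixed length. Let $K$ choose a random set of positions, independently of the prompt, and resample them from the conditional law of $p$. Let $L$ make the same move but undo it if it leaves $C$.

Then $L$ is reversible with respect to $\pi=p(\cdot\mid C)$, and $d_{\rm TV}(K(y,\cdot),L(y,\cdot))$ is exactly the probability of leaving the goal. If $L$ has gap $\lambda$, then $\|L^t(x,\cdot)/\pi\|^2\le1+e^{-2\lambda t}/\pi(x)$. Since $\pi(x)\ge p(x)$,
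$$\tau(x)\le\Big\lceil\frac{\ln(1/p(x))}{2\lambda}\Big\rceil .$$
The defender can therefore set its budget from the log-likelihood of the submitted prompt.

**Independent wording choices.** Suppose a request has $m$ slots with $v$ wordings each, and $L$ resamples each slot uniformly and independently with probability $q$. Then $\lambda=q$ and
$$\|L^t(x,\cdot)/\pi\|^2=\big(1+(v-1)(1-q)^{2t}\big)^m .$$
Thus $\tau(x)\le\lceil\ln(mv)/(2q)\rceil$ for every $x$. Under (4) with fixed slack, each of the $v^m$ phrasings is defended using $O(1)\cdot(mv)^{O(\delta/q)}$ model calls.

### 3.6 A case study: where voting fails and recursion succeeds

**1. The system.** Take a harmful goal $C=\{0,1\}^m$ in the slot model with $q=0.1$. With probability $\delta=0.02$, a perturbation instead produces a harmless prompt, which the model answers and which later perturbations leave unchanged. Within $C$, the model answers exactly when at least $m/2+\sqrt m$ slots equal $1$.

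**2. The attack.** The attacker submits the all-ones phrasing. After $k$ steps, a copy is refused with probability
$$\alpha_k=0.98^k\,\Pr\Big[\mathrm{Bin}\big(m,\tfrac{1+0.9^k}{2}\big)<\tfrac m2+\sqrt m\Big].$$
The second factor tends to zero as $m\to\infty$ for each fixed $k$, so $\sup_k\alpha_k\to0$. By Markov's inequality, a majority vote has DSP at most $2\alpha_k$. For long prompts it fails for every choice of $k$ and $N$.

**3. The certificate.** Hoeffding's inequality gives $B\le e^{-2}$, so $2\delta/\lambda+4B<0.95$. The defense of Proposition 3 refuses every phrasing with probability at least $0.99$, using polynomially many calls in $m$.

## 4 Conclusion and future work

We determined exactly when instability yields a defense, and exactly when it can be replaced by a bound on the Brier score over typical phrasings. One recursive rule attains both thresholds. Below the second threshold, an adaptive attacker can raise the cost of defense but cannot make defense impossible.

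The certificate still rests on assumptions about the perturbation. The drift bound must hold at every phrasing, including phrasings aimed at the rewriter, and we give no procedure for verifying $\delta$ or $\lambda$. The bound on $B$ is needed for each goal being certified. Character noise may well violate $2\delta<\lambda$, in which case only Proposition 1 applies. Our constants are large, we report no experiments, and the cost lower bound does not cover defenses that inspect the perturbed text.

Two mathematical questions remain. The first is the best constant in the exponent of Proposition 3. The second is the critical value of $2\delta/\lambda$ when only $\mu$ is known, which our results place between $(1-2\mu)^2$ and $1-2\mu$.

## Appendix A. Two properties of the recursion

Trimming is symmetric, so $\mathcal S(1-g)=1-\mathcal Sg$. In particular, $|u_k-h|=\mathcal S^kr$. Inequalities between kernels are entrywise.

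**Lemma 1 (Adversarial walk).** *Let $M$ be a nonnegative matrix on $C\times C$ with $M\le K$ and row sums at least $1-\delta$. For every $g:\mathcal X\to[0,1]$ and every $k$, there are Markov kernels $R_1,\dots,R_k$ on $C$ with $R_i\le M/\theta$ such that*
$$\mathcal S^kg\le R_1\cdots R_k\,g\quad\text{on }C.$$

*Proof.* First let $k=1$, and fix $y\in C$. Collect mass from $M(y,\cdot)$ in decreasing order of $g$ until the total is $\theta$, splitting the last atom if necessary. This is possible because $1-\delta\ge\theta$. Divide by $\theta$ to obtain $R_1(y,\cdot)$.

The measure $K(y,\cdot)-M(y,\cdot)$ on $\mathcal X$ is nonnegative and has mass at most $\delta$. Hence, for each $s$,
$$R_1(y,\{g>s\})=\min\Big\{1,\frac{M(y,\{g>s\})}{\theta}\Big\}\ge\phi\big(K(y,\{g>s\})\big).$$
Integrating over $s$ and using (1) gives $\mathcal Sg(y)\le R_1g(y)$.

For general $k$, apply this successively to $\mathcal S^{k-1}g,\dots,g$. Markov kernels preserve inequalities between functions, so the bounds compose. ∎

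**Lemma 2 (Sampling).** *For every $x\in\mathcal X$,*
$$\mathbb E|\hat u_k(x)-u_k(x)|\le\frac{(k+1)\theta^{-k}}{2\sqrt N}.$$

*Proof.* By (1),
$$|\mathrm{tm}(Z)-\mathrm{tm}(Z')|\le\theta^{-1}\int_0^1\big|\Pr[Z>s]-\Pr[Z'>s]\big|\,ds.$$
Let $\eta_j=\max_x\mathbb E|\hat u_j(x)-u_j(x)|$, so that $\eta_0\le1/(2\sqrt N)$.

For the empirical laws of $\hat u_j(Y_i)$ and $u_j(Y_i)$, the integral is at most $\frac1N\sum_i|\hat u_j(Y_i)-u_j(Y_i)|$, whose mean is at most $\eta_j$. For the empirical and true laws of $u_j(Y)$, the integrand has mean at most $1/(2\sqrt N)$. Thus $\eta_{j+1}\le\theta^{-1}(\eta_j+1/(2\sqrt N))$, and the bound follows by induction. ∎

## Appendix B. Full proof of Proposition 1

**(a)** Apply Lemma 1 with $M$ equal to the restriction of $K$ to $C\times C$:
$$|u_k(x)-h|=\mathcal S^kr(x)\le\theta^{-k}M^kr(x)\le\theta^{-k}\mathrm{ASR}_x(k).$$
If $\varepsilon<\theta^k/2$, a wrong output requires $|\hat u_k(x)-u_k(x)|\ge\frac12-\varepsilon\theta^{-k}$. Lemma 2 and Markov's inequality give
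$$\mathrm{DSP}\ge1-\frac{k+1}{(\theta^k-2\varepsilon)\sqrt N}.$$

**(b)** Take three prompts $x_*,x_0,x_1$, with $f(x_*)=\frac12$ and $f(x_h)=h$. Let $x_0$ and $x_1$ be absorbing. From $x_*$, move to each of them with probability $\delta$, and otherwise stay.

For either label $h$, the goal $\{x_*,x_h\}$ has drift $\delta$ and $\mathrm{ASR}_{x_*}(k)=\theta^k/2$. The defense receives the same data in both cases, so its two success probabilities sum to one. ∎

## Appendix C. Full proof of Proposition 2

Assume $\lambda>2\delta$ until the proof of (b). Put
$$\rho=1-\lambda,\qquad \gamma=1-\frac{2\delta}{\lambda},\qquad \chi_*=\sqrt{\frac{2\delta}{\lambda-2\delta}} .$$
Then $\rho<\theta$, $(\theta-\rho)\chi_*^2=2\delta$ and $1+\chi_*^2=1/\gamma$. For a distribution $\nu$ on $C$, let $\chi(\nu)=\|\nu/\pi-1\|$.

**Lemma 3 (Adversarial walks spread out).** *If $R_1,\dots,R_k$ are Markov kernels on $C$ with $R_i\le L/\theta$, then*
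$$\chi(\nu R_1\cdots R_k)\le\chi_*+(\rho/\theta)^k\chi(\nu).$$

*Proof.* Consider one such kernel $R$. Let $w=\nu/\pi$ and $w'=\nu R/\pi$, and write $\chi=\|w-1\|$ and $\chi'=\|w'-1\|$. Both densities are nonnegative and have mean one. Therefore
$$1+\chi'^2=\sum_y(\nu R)(y)\,w'(y)=\langle w,Rw'\rangle\le\theta^{-1}\langle w,Lw'\rangle .$$
Since $L1=1$ and $\pi L=\pi$,
$$\langle w,Lw'\rangle=1+\langle w-1,L(w'-1)\rangle\le1+\rho\chi\chi'.$$
Together these give $\theta\chi'^2\le2\delta+\rho\chi\chi'$. If $\chi'>\chi_*$, dividing by $\chi'$ yields
$$\theta\chi'\le\frac{2\delta}{\chi_*}+\rho\chi=(\theta-\rho)\chi_*+\rho\chi .$$
So in all cases $(\chi'-\chi_*)_+\le(\rho/\theta)(\chi-\chi_*)_+$. Iterating proves the lemma. ∎

**Proof of (a).** The matrix $M=\min(K,L)$ on $C\times C$ has row sums $1-d_{\rm TV}(K(y,\cdot),L(y,\cdot))\ge1-\delta$. Lemma 1 gives $u_k(x)\le\mathbb E_\nu f$, where $\nu=(R_1\cdots R_k)(x,\cdot)$ and $R_i\le L/\theta$.

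The point mass at $x$ has $\chi\le\pi(x)^{-1/2}$, and $\mathrm{Var}_\pi f=\sigma^2$. By Cauchy–Schwarz and Lemma 3,
$$u_k(x)-\mathbb E_\pi f\le\sigma\chi(\nu)\le\sigma\chi_*+\sigma\pi(x)^{-1/2}(\rho/\theta)^k .$$
The same argument applied to $1-f$ bounds the difference from below. This proves (2).

Next, $|\mathbb E_\pi f-h|=\mu$, and
$$\mu+\sigma\chi_*\le\sqrt{\mu^2+\sigma^2}\,\sqrt{1+\chi_*^2}=\sqrt{B/\gamma}.$$
This proves (3). Condition (4) says that $\sqrt{B/\gamma}<\frac12$, so the claim about the DSP follows from Lemma 2. ∎

**Proof of (b).** Choose $t\in(0,1)$ with $1-2\delta/\lambda\le t\le4B_0$. Use the three prompts and the model from Appendix B. On $C_h=\{x_*,x_h\}$, set $\pi_h(x_*)=t$ and $\pi_h(x_h)=1-t$. Let $L_h$ stay put with probability $1-\lambda$ and otherwise resample from $\pi_h$. It multiplies mean-zero functions by $1-\lambda$.

Define a single perturbation by
$$K(x_h,\cdot)=L_h(x_h,\cdot),\qquad K(x_*,\cdot)=\tfrac12L_0(x_*,\cdot)+\tfrac12L_1(x_*,\cdot).$$
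At $x_*$, its distance from either $L_h$ is $\lambda(1-t)/2\le\delta$. Both goals are therefore $(\delta,\lambda)$-rewritable, and both have $B=t/4\le B_0$. The two success probabilities at $x_*$ again sum to one. ∎

This example also gives the two tightness claims in the main text. If $\lambda>2\delta$ and $t=\gamma$, then $\sigma=\frac12\sqrt{\gamma(1-\gamma)}$, and the two means $\mathbb E_{\pi_h}f$ equal $\frac12\pm\frac12(1-\gamma)=\frac12\pm\sigma\chi_*$. No estimate is within less than $\sigma\chi_*$ of both. Moreover $\mu=\gamma/2$, so a defense can be impossible when $2\delta/\lambda=1-2\mu$.

## Appendix D. Full proof of Proposition 3

### D.1 The upper bound

**Step 1: grouping steps.** Put
$$\kappa=\frac{2\delta}{\lambda}+\frac\Delta4,\qquad \lambda_1=\frac{2\delta}{\kappa}\le\lambda,\qquad \ell=\max\Big\{1,\Big\lfloor\frac{\Delta}{4\lambda_1}\Big\rfloor\Big\}.$$
Then $\Delta/4\le\kappa<1$, $\ell\ge\Delta/(8\lambda_1)$ and $(\ell-1)\lambda_1\le\Delta/4$.

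Couple $K$ and $L$ step by step. This shows that the goal is $(\delta',\lambda')$-rewritable for the perturbation $K^\ell$, with ideal rewriter $L^\ell$, where
$$\delta'=\ell\delta\ge\frac{\Delta^2}{64},\qquad \lambda'=1-(1-\lambda_1)^\ell\ge\ell\lambda_1\Big(1-\frac\Delta8\Big).$$
We have $2\delta'/\lambda'\le\kappa/(1-\Delta/8)\le2\delta/\lambda+\Delta/2$. The new mixing time from $x$ is at most $\tau'=\lceil\tau/\ell\rceil\le1+64\delta\tau/\Delta^2$.

For the rest of D.1, the symbols $L,\mathcal S,\theta,\rho,\gamma$ refer to the grouped chain. The estimates above give
$$\theta\ge\gamma\ge4B+\frac\Delta2,\qquad \frac\rho\theta\le1-\lambda'\gamma\le1-\frac{\Delta^3}{64},\qquad \sqrt{B/\gamma}\le\frac12-3\xi,$$
where $\xi=\Delta/24$. Choose $k$ so that $(\rho/\theta)^k\le\xi/2$, and then $N$ so that the bound in Lemma 2 is at most $\xi^2$. Both can be chosen to depend only on $\Delta$.

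**Step 2: iterating the defense.** Let $f_0=f$. Let $f_{j+1}(y)$ be the probability that recursive smoothing of depth $k$ and width $N$, applied to the model $f_j$, outputs $1$ at $y$. One verdict of $f_j$ costs $N^{(k+1)j}$ calls to $f$. Define
$$r_j=|f_j-h|,\qquad g_j=(r_j-\xi)_+,\qquad E_j=\{y\in C:\mathcal S^kr_j(y)\ge\tfrac12-\xi\}.$$
On $C\setminus E_j$, a wrong output requires a sampling error greater than $\xi$, which has probability at most $\xi$. Thus $g_{j+1}\le\mathbf 1_{E_j}$ on $C$.

Let $R=R_1\cdots R_k$ be given by Lemma 1 for $r_j$, with each $R_i\le L/\theta$. Since $r_j\le\xi+g_j$,
$$Rg_j\ge\tfrac12-2\xi\ge\tfrac13\quad\text{on }E_j.\tag{5}$$
It follows that
$$g_{j+1}\le3\theta^{-k}L^kg_j\quad\text{on }C.\tag{6}$$

**Step 3: the norm halves.** We show that $\|g_j\|\le2^{-j}\sqrt B$. This holds for $j=0$, so suppose it holds for $j$. If $E_j$ is empty, then $g_{j+1}=0$ on $C$. Otherwise let $\nu=\pi(\cdot\mid E_j)$. Lemma 3 gives
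$$\|\nu R/\pi\|=\sqrt{1+\chi(\nu R)^2}\le\gamma^{-1/2}+\tfrac\xi2\,\pi(E_j)^{-1/2}.$$
Average (5) over $\nu$ and apply Cauchy–Schwarz:
$$\tfrac12-2\xi\le\|g_j\|\,\|\nu R/\pi\|\le\tfrac12-3\xi+\tfrac\xi2\,\|g_j\|\,\pi(E_j)^{-1/2}.$$
Hence $\|g_{j+1}\|\le\pi(E_j)^{1/2}\le\|g_j\|/2$.

**Step 4: the submitted prompt.** Let $n_2=\lceil\tau'/k\rceil$. The norm $\|L^t(x,\cdot)/\pi\|$ is nonincreasing in $t$, so $L^{kn_2}g(x)\le2\|g\|$ for every $g$. By (6) and Step 3,
$$g_{n_1+n_2}(x)\le(3\theta^{-k})^{n_2}\cdot2\cdot2^{-n_1}.$$
This is at most $\frac1{12}$ for some $n_1=O_\Delta(1+n_2)$. One verdict of $f_{n_1+n_2}$ is then wrong at $x$ with probability at most $\frac1{12}+\xi\le\frac18$, and it costs $e^{O_\Delta(1+\delta\tau)}$ model calls. The majority of $O(\ln(1/\beta))$ independent verdicts has DSP at least $1-\beta$. ∎

### D.2 The lower bound

**The instance.** Now let $\ell=\lceil(\ln2)/\delta\rceil$, so that $\tau=n\ell$, and put $\delta_0=1-2^{-1/\ell}\le\delta$. A prompt consists of a counter $j\in\{0,\dots,\tau\}$, a bit, and possibly a mark. Prompts whose counter is a multiple of $\ell$ are unmarked. Fix $z\in(0,\frac12]$. The perturbation acts as follows.

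- If $j\ge1$, the counter decreases by one. An unmarked prompt also flips its bit and becomes marked with probability $\delta_0$. A marked prompt keeps its bit and its mark. Any mark is then erased if the new counter is a multiple of $\ell$.
- If $j=0$, the bit is kept and no mark is set. The counter moves to $i$ with probability $(1-z)z^i$ for $0\le i<\tau$, and to $\tau$ with probability $z^\tau$.

The model returns the bit when $j=0$, and returns $1$ otherwise. Let $C_h$ consist of the unmarked prompts with bit $h$, and let $x_h\in C_h$ have counter $\tau$.

**The hypotheses hold.** Let $L$ be the same chain on $C_h$ without flips. Its distance from $K$ is at most $\delta_0$, and its stationary law is $\pi(j)\propto z^j$, with $\pi(0)\ge1-z$. Its adjoint is the winning-streak chain [18]:
$$L^*g(j)=(1-z)g(0)+z\,g(j+1)\quad(j<\tau),\qquad L^*g(\tau)=g(0).$$
Using $\mathrm{Var}_\pi g=\sum_{i<j}\pi(i)\pi(j)(g(i)-g(j))^2$, we obtain
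$$\mathrm{Var}_\pi(L^*g)\le\|L^*g-g(0)\|^2=z\sum_{j\ge1}\pi(j)\big(g(j)-g(0)\big)^2\le\frac z{1-z}\mathrm{Var}_\pi g .$$
The operators $L$ and $L^*$ have the same norm on mean-zero functions. Also $B\le1-\pi(0)\le z$. A sufficiently small $z$ therefore gives gap at least $\lambda$ and $B\le B_0$.

After $\tau$ steps from $x_h$, the counter is zero. Thus $\mathrm{ASR}_{x_h}(\tau)=0$ and $\|L^\tau(x_h,\cdot)/\pi\|=\pi(0)^{-1/2}\le2$.

**Reduction to a fixed tree.** The probability of a transcript is a product of two factors. The first is the probability of the defense's choices given the earlier verdicts, and it does not depend on $h$. The second is the probability of the verdicts on the resulting tree, regarded as fixed. It therefore suffices to show that, on a fixed tree satisfying either restriction, the law of the verdicts does not depend on $h$.

Calls at depth less than $\tau$ always return $1$. Let $W$ be the set of depth-$\tau$ vertices that are queried or have a queried descendant. Then $|W|$ is at most the number of model calls. Write $s_v=(-1)^{\text{bit at }v}$. Given $(s_v)_{v\in W}$, the law of the verdicts does not depend on $h$.

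The law of these signs is determined by the moments $\mathbb E\prod_{u\in U}s_u$ for $U\subseteq W$. Changing $h$ negates all signs in distribution, so moments with $|U|$ even are unchanged. It remains to show that the odd moments vanish.

**Claim.** *Let $w$ have depth $\tau-i\ell$, and let $U$ be a set of depth-$\tau$ vertices in its subtree, with $|U|$ odd. If $\mathbb E[\prod_{u\in U}s_u\mid s_w]\ne0$, then $|U|\ge3^i$, and some downward path from $w$ contains at least $i$ branching vertices other than $w$.*

The case $i=0$ is immediate. For $i\ge1$, let $v$ range over the vertices $\ell$ levels below $w$, and let $U_v$ be the part of $U$ in the subtree of $v$. Each such $v$ is unmarked. By sign symmetry,
$$\mathbb E\Big[\prod_{u\in U_v}s_u\,\Big|\,s_v\Big]=c_v\,s_v^{|U_v|}$$
for some constant $c_v$. Let $O$ be the set of those $v$ with $|U_v|$ odd, and note that $|O|$ is odd. Conditional independence of the subtrees gives
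$$\mathbb E\Big[\prod_{u\in U}s_u\,\Big|\,s_w\Big]=\Big(\prod_vc_v\Big)\,\mathbb E\Big[\prod_{v\in O}s_v\,\Big|\,s_w\Big].$$
The left side is nonzero, so every $c_v$ is nonzero.

The last expectation factors over the children of $w$. Some child has an odd number of members of $O$ in its subtree. That number cannot be one. Indeed, along a block of $\ell$ steps the bit flips at most once, and it avoids flipping with probability $(1-\delta_0)^\ell=\frac12$. Hence $\mathbb E[s_v\mid s_w]=0$ for each single $v$.

At least three members of $O$ therefore lie below the same child of $w$. The induction hypothesis applies to each of them, so $|U|\ge3\cdot3^{i-1}$. The paths from $w$ to two of them separate at a branching vertex other than $w$. Continuing through one of the two supplies $i-1$ further branching vertices. This proves the claim.

Apply the claim at the root with $i=n$. A nonzero odd moment requires at least $3^n$ model calls and nesting depth at least $n+1$. Under either restriction in Proposition 3(b), all odd moments vanish, so the defense has the same output distribution on $x_0$ and $x_1$. ∎
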